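# Lifting LPC(ID) to First Order: Relative Completeness for Logic Programs, Incompleteness for a Decidable Description Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Wittocx and Denecker proved that their sequent calculus LPC(ID) is complete for propositional sequents in which non-total definitions occur only as assumptions. They proposed it as a step towards calculi for FO(ID) and its decidable fragments. We study how far their theorem extends, for definitions without free object variables. We lift their non-total definition rule to first order and supply all reasoning about stable models as axioms. The resulting calculus is complete, in their sense, if no non-total definition has a defined predicate occurring positively under a universal quantifier. This covers all normal logic programs. Without that restriction the calculus is incomplete, already for one definition in the decidable description logic ALCI(ID). The failure extends to a large class of calculi. For every $k$, we give a valid ALCI(ID) sequent that has no finite proof from first order logic, arbitrary total auxiliary definitions, all valid sequents that assume at most $k$ non-total definitions and conclude none, and all valid sequents that conclude one and assume none.

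## 1 Introduction

This paper concerns the limits of a method for reasoning about non-monotone inductive definitions. We begin by recalling the method and its purpose.

The logic FO(ID) [4] extends first order logic with definitions, which are sets of rules read under the well-founded semantics. A definition may leave atoms undefined. It is then non-total, and the structure at hand cannot be expanded to a model of it. A complete calculus must be able to detect this. Induction does not suffice: the definition $\{P\leftarrow\neg Q,\ Q\leftarrow\neg P\}$ has no model, but it has stable models, and induction is sound for those.

Hou, Wittocx and Denecker [9] solved this problem for propositional logic. Their calculus LPC(ID) has a *non-total definition rule*, which names a set $V$ of atoms and uses an auxiliary positive definition to check that no atom of $V$ can be the first to receive a truth value. They proved completeness for all sequents in which non-total definitions occur only as assumptions. Their long-term aim was to obtain calculi for FO(ID) and to study its decidable fragments, with description logics as an intended application.

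First order calculi for FO(ID) now exist. The induction calculus of Van den Eede and Denecker [16] is incomplete for two known reasons: it is sound for the stable semantics, and it is subject to Gödel's theorem. Van den Eede [15] obtains completeness for sequents with one definition by admitting infinite proofs. These results leave open whether the method of LPC(ID) works at first order. Its non-total definition rule addresses the first reason for incompleteness, and the second disappears on a decidable fragment.

We separate this question from Gödel's theorem by granting, as axioms, all consequences that definitions have under the stable semantics. Our calculi are therefore not effective. This makes the positive result below a relative one, and it makes the negative results stronger. Throughout, proofs are finite and definitions have no free object variables. We obtain the following results.

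1. We lift LPC(ID) to a first order calculus **LN** with these axioms. The completeness theorem of [9] holds for **LN** if every non-total definition is *existential*, meaning that no defined predicate occurs positively under a universal quantifier (Theorem 2). No assumption on the structures is needed.
2. Without this restriction, completeness fails. There is a valid sequent of the description logic ALCI(ID), with a single definition of six unary predicates, that is not provable in **LN** (Theorem 4).
3. We define calculi $\mathbf{LOC}_k$ that may introduce any total definition, use every valid consequence of $k$ non-total definitions at a time, and use every valid sufficient condition for a non-total definition. These consequences and conditions must be stated with total definitions only. Already $\mathbf{LOC}_1$ contains **LN**. For every $k\ge1$, some valid ALCI(ID) sequent with $k+1$ definitions in its antecedent is not provable in $\mathbf{LOC}_k$ (Theorem 3).

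The difficulty is one of definability. The completeness proof in [9] takes $V$ to be the set of undefined atoms, and in propositional logic every set of atoms can be written down. At first order, the set must be defined before it can be used. For existential definitions we show that a stratified definition always suffices. For the negative results we turn a supposed proof into a labelled tree that describes its own evaluation by that proof. This diagonal argument follows ideas from the theory of tree automata [2, 10], discussed in Section 5.

Section 2 recalls FO(ID), and Section 3 presents the calculi. Section 4 proves soundness, completeness and incompleteness. Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Syntax

A *definition* $D$ is a finite set of rules $P(\bar x)\leftarrow\varphi_P$, one for each of its *defined predicates* $P$. The body $\varphi_P$ is a first order formula with free variables among $\bar x$. The other symbols of $D$ are *open*. Several rules for one predicate, and terms in heads, reduce to this form by means of $\lor$, $\exists$ and equality. Object parameters can be passed as extra arguments.

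*Formulas* are built from atoms and definitions by $\neg,\land,\lor,\exists,\forall$. An occurrence is *positive* or *negative* according to the parity of the number of negations above it. A definition is *positive* if its defined predicates have no negative occurrence in its bodies.

**Definition 1.** A definition is *existential* if, with its bodies in negation normal form, no positive occurrence of a defined predicate lies in the scope of a universal quantifier.

Propositional definitions and normal logic programs are existential.

A *concept* is a formula in one free variable, built from unary predicates by the connectives and by $\exists R.C$, $\forall R.C$, $\exists R^-.C$ and $\forall R^-.C$. The first two operators quantify over the $R$-successors of an element and the last two over its $R$-predecessors. The definitions of ALCI(ID) [19] that we use have unary defined predicates and concepts as bodies. We omit the variable in their rules.

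### 2.2 Semantics

We use the alternating fixpoint form of the well-founded semantics [4, 17]. Fix a structure that interprets the open symbols of $D$. A *defined atom* is an expression $P(\bar a)$, where $P$ is defined and $\bar a$ is a tuple of elements.

For sets $X,Y$ of defined atoms, $\varphi[X;Y]$ denotes $\varphi$ with the positive occurrences of defined predicates read in $X$ and the negative ones read in $Y$. Put
$$\Phi_D(X,Y)=\{P(\bar a)\mid \varphi_P(\bar a)[X;Y]\text{ is true}\}.$$
This operator is monotone in $X$ and antitone in $Y$. Let $St_D(Y)$ be the least fixpoint of $\Phi_D(\cdot,Y)$. Then $St_D$ is antitone, and we put
$$L_D=\text{the least fixpoint of }St_D\circ St_D,\qquad U_D=St_D(L_D).$$
We drop the subscript when $D$ is clear. We have
$$L\subseteq U,\qquad St(U)=L,\qquad \Phi(L,U)=L,\qquad \Phi(U,L)=U.$$
The atoms in $L$ are true, those outside $U$ are false, and those in $U\setminus L$ are *undefined*.

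Suppose that the structure also interprets the defined predicates, and let $M$ be its set of true defined atoms. It is a *model* of $D$ if $L=M=U$, and a *stable model* of $D$ if $St(M)=M$. Every model is stable. A sequent $\Gamma\to\Delta$ is *valid* if every structure and assignment satisfying all of $\Gamma$ satisfy a member of $\Delta$.

**Lemma 1.** *If $St(Y)\subseteq X$ and $Y\subseteq St(X)$, then $L\subseteq X$ and $Y\subseteq U$. In particular, every fixpoint of $St\circ St$, and so every stable model, lies between $L$ and $U$.*

*Proof.* We have $St(St(X))\subseteq St(Y)\subseteq X$, so $L\subseteq X$. Hence $Y\subseteq St(X)\subseteq St(L)=U$. For a fixpoint $F$, apply this to the pairs $(F,St(F))$ and $(St(F),F)$. ∎

For an ALCI(ID) definition, $L$ and $U$ are expressible in the modal $\mu$-calculus with converse. Satisfiability of a concept with respect to finitely many such definitions is therefore decidable [18].

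### 2.3 Total definitions

A definition is *total* if $L=U$ in every structure, and *non-total* otherwise. A formula is *total* if all definitions in it are total. Positive definitions are total.

The next lemma is a special case of known modularity results [4].

**Lemma 2.** *Let $E_1,\dots,E_m$ be total definitions such that no defined predicate of $E_j$ occurs in $E_i$ for $i<j$. Then their union is total, and its models are the common models of $E_1,\dots,E_m$.*

*Proof.* By induction it suffices to treat $m=2$. Split every set of defined atoms into two components. The first component of $St(Y)$ is $St_{E_1}(Y_1)$. So the first components of $L$ and $U$ both equal the model $M_1$ of $E_1$.

If $Y_1=M_1$, the second component of $St(Y)$ is $St_{E_2}(Y_2)$, computed in the expansion by $M_1$. The second components of $L$ and $U$ are thus fixpoints of $St_{E_2}\circ St_{E_2}$. By Lemma 1, both equal the model of $E_2$. ∎

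A union of this kind in which every $E_i$ is positive is *stratified*. A relation given in every structure of some vocabulary is *stratified-definable* if a single stratified definition, with new defined predicates, defines it in all these structures. Such relations are closed under first order operations and positive induction.

We use two classical theorems.

**Proposition 1 (Stage comparison, [12, Theorem 2A.2]).** *For a positive definition of one predicate, the relation "$c$ and $d$ are both derived, and $c$ at an earlier stage than $d$" is stratified-definable.*

**Proposition 2 ([11]).** *On finite structures, every formula of least fixpoint logic, with arbitrary nesting and negation, is equivalent to a first order formula over a single positive induction.*

## 3 LN and LOC$_k$: Proof systems for FO(ID)

Both systems extend Gentzen's **LK**, with cut and with the equality axioms for predicate and function symbols. The rules of **LK** treat a definition as a propositional atom. A proof is a finite tree.

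### 3.1 The calculus LN

**Stable axioms.** Let $\Gamma,\Delta$ consist of total formulas, and let $D_1,\dots,D_m$ be any definitions, with $m\geq 0$. The sequent
$$D_1,\dots,D_m,\Gamma\to\Delta$$
is an axiom if $\Gamma\to\Delta$ holds in every structure that is a stable model of each $D_i$.

These axioms take the place of the left and right definition rules of LPC(ID), which are sound for stable models. They include every theorem of this shape of the induction calculus in [16], since that calculus is also sound for stable models.

**Non-total definition rule.** Choose a first order formula $V_P(\bar x,\bar z)$ for each defined predicate $P$ of $D$. These formulas describe a set $V$ of defined atoms, depending on the parameters $\bar z$. They may mention predicates of other definitions.

Write $M\setminus V$ and $M\cup V$ for the families of formulas $P(\bar x)\land\neg V_P$ and $P(\bar x)\lor V_P$. Take new predicates $P^-$ and $P^+$, and write $M^-$ and $M^+$ for the families $P^-(\bar x,\bar z)$ and $P^+(\bar x,\bar z)$. Reading $\varphi[\,\cdot\,;\,\cdot\,]$ as substitution, form the positive definitions
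$$D^-=\{P^-(\bar x,\bar z)\leftarrow V_P\land\varphi_P[(M\setminus V)\cup M^-;\ M\cup V]\},$$
$$D^+=\{P^+(\bar x,\bar z)\leftarrow V_P\land\varphi_P[(M\setminus V)\cup M^+;\ M\setminus V]\},$$
and the formulas
$$\nu=\bigvee_P\exists\bar x\,V_P,\qquad \alpha=\bigwedge_P\forall\bar x\,\neg P^-(\bar x,\bar z),\qquad \beta=\bigwedge_P\forall\bar x\,(V_P\supset P^+(\bar x,\bar z)).$$
The rule is
$$\frac{D^-,\Gamma\to\Delta,\alpha\qquad D^+,\Gamma\to\Delta,\beta}{D,\nu,\Gamma\to\Delta}.$$
If $D$ is propositional and each $V_P$ is $\top$ or $\bot$, this is the rule of [9], up to simplification of constants. The formula $\nu$ expresses their condition that $V$ is non-empty.

*Example 1.* Let $D=\{Win(x)\leftarrow\exists y\,(Move(x,y)\land\neg Win(y))\}$ and $V_{Win}=\top$. The body of $D^-$ is equivalent to $\bot$, and that of $D^+$ to $\exists y\,Move(x,y)$. The rule thus yields a proof of
$$D,\ \forall x\exists y\,Move(x,y)\to.$$
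This is not a stable axiom, because $D$ has a stable model on a cycle of length two.

**Definition introduction rule.** Let $E$ be total, with defined predicates $P_1,\dots,P_n$. Let $E'$ result from replacing them by new predicates $P'_1,\dots,P'_n$. The rule, lifted directly from [9], is
$$\frac{E',\Gamma\to\Delta,\forall\bar x\,(P'_i(\bar x)\equiv P_i(\bar x))\qquad(i=1,\dots,n)}{\Gamma\to\Delta,E}.$$

### 3.2 The calculi LOC$_k$

For $k\ge1$, the calculus $\mathbf{LOC}_k$ adds the following to **LK**.

**Left axioms.** Every valid sequent $D_1,\dots,D_j,\Gamma\to\Delta$, where $0\le j\le k$, the $D_i$ are definitions, and $\Gamma,\Delta$ consist of total formulas.

**Right axioms.** Every valid sequent $\Gamma\to\Delta,D$, where $D$ is a definition and $\Gamma,\Delta$ consist of total formulas.

**Extension rule.**
$$\frac{E,\Gamma\to\Delta}{\Gamma\to\Delta}$$
Here $E$ is any total definition whose defined predicates do not occur in $\Gamma$ or $\Delta$. It need not be stratified, and the arity of its predicates is unrestricted.

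## 4 Main results

### 4.1 Soundness

We first determine what the premises of the non-total definition rule say.

**Lemma 3.** *Consider a stable model of $D$ that satisfies $D^-$ and $D^+$, and fix values for $\bar z$.*

*(a) If $\alpha$ and $\beta$ hold, then $V\subseteq U\setminus L$.*

*(b) If $V=U\setminus L$, then $\alpha$ and $\beta$ hold.*

*Proof.* Put $X=M\setminus V$ and $Y=M\cup V$. The formula $\alpha$ holds exactly when $\Phi(X,Y)\cap V=\emptyset$. Let $Z$ be the least fixpoint of the operator
$$Z\mapsto V\cap\Phi(X\cup Z,X).$$
Then $\beta$ holds exactly when $V\subseteq Z$.

(a) We have $\Phi(X,Y)\subseteq\Phi(M,M)=M$. By $\alpha$, it follows that $\Phi(X,Y)\subseteq X$, so $St(Y)\subseteq X$.

Next, $St(X)\supseteq St(M)=M\supseteq X$. Hence $St(X)$ is closed under the displayed operator, and $Z\subseteq St(X)$. By $\beta$, we get $Y\subseteq St(X)$. Lemma 1 now gives $L\subseteq X$ and $Y\subseteq U$, so $V\subseteq U\setminus L$.

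(b) Since $L\subseteq M\subseteq U$, we have $X=L$ and $Y=U$. So $\Phi(X,Y)=L$, and $\alpha$ holds.

Also $\Phi(L\cup Z,L)\subseteq\Phi(U,L)=L\cup V$, and therefore $\Phi(L\cup Z,L)\subseteq L\cup Z$. Thus $U=St(L)\subseteq L\cup Z$, and $\beta$ holds. ∎

**Lemma 4.** *Every sequent provable in* **LN** *is provable in $\mathbf{LOC}_1$.*

*Proof.* We derive each of the three additions that **LN** makes to **LK**.

*Stable axioms.* For a definition $D$, let $D^{\triangleright}$ arise by replacing each defined predicate $P$ by a new predicate $P^{\triangleright}$, in heads and at positive occurrences. This definition is positive, and it defines $St_D(M)$. Put $\sigma=\bigwedge_P\forall\bar x\,(P(\bar x)\equiv P^{\triangleright}(\bar x))$. Then
$$D,\ D^{\triangleright}\to\sigma\tag{1}$$
is a left axiom. For a stable axiom $D_1,\dots,D_m,\Gamma\to\Delta$, the sequent
$$D_1^{\triangleright},\sigma_1,\dots,D_m^{\triangleright},\sigma_m,\Gamma\to\Delta$$
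is valid and consists of total formulas. Cut it with the sequents (1), and remove the definitions $D_i^{\triangleright}$ by extension.

*Non-total definition rule.* By Lemma 3(a),
$$D,\ D^-,\ D^+,\ \nu,\ \alpha,\ \beta\to\tag{2}$$
is a left axiom. Cut it with the two premises, and remove $D^+$ and $D^-$ by extension.

*Definition introduction rule.* The sequent deriving $E$ from $E'$ and the $n$ equivalences is valid and consists of total formulas. Cut it with the premises, and remove $E'$ by extension. ∎

**Theorem 1 (Soundness).** *Every sequent provable in* **LN** *or in some $\mathbf{LOC}_k$ is valid.*

*Proof.* The axioms of $\mathbf{LOC}_k$ are valid. A counter-model of the conclusion of the extension rule becomes a counter-model of its premise when the defined predicates of $E$ are reinterpreted as $E$ prescribes. This proves the claim for $\mathbf{LOC}_k$, and Lemma 4 gives it for **LN**. ∎

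### 4.2 Completeness for existential definitions

**Lemma 5.** *The extension rule is admissible in* **LN**.

*Proof.* Renaming turns a proof of $E,\Gamma\to\Delta$ into a proof of $E',\Gamma\to\Delta$. Weakening and definition introduction give $\Gamma\to\Delta,E$. A cut on $E$ gives $\Gamma\to\Delta$. ∎

The main step is to define the undefined atoms. The inner inductions of an existential definition close after $\omega$ steps, so their complements can be computed along any well-order of length at least $\omega$. We show that every structure either provides such a well-order or reduces to a finite structure.

**Lemma 6.** *If $D$ is existential, then $L_D$ and $U_D$ are stratified-definable from the open symbols of $D$.*

*Proof.* Since $D$ is existential, each member of $\Phi(X,Y)$ belongs to $\Phi(X_0,Y)$ for some finite $X_0\subseteq X$. Hence $St(Y)$ is the union of the finite stages of the iteration of $\Phi(\cdot,Y)$.

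Unnest all terms, so that predicate and function symbols are applied to variables only. This does not change $\Phi$. Assume that all variables are among $x_1,\dots,x_n$, with $n\geq1$, and that heads have the form $P(x_1,\dots,x_r)$.

Define a relation $\#$ between $n$-tuples by the following positive induction. We have $\bar a\mathrel\#\bar b$ if an unnested atomic formula in the open symbols and equality distinguishes $\bar a$ from $\bar b$, or if for some $j$
$$\exists a\forall b\ \ \bar a[j/a]\mathrel\#\bar b[j/b]\qquad\text{or}\qquad\exists b\forall a\ \ \bar a[j/a]\mathrel\#\bar b[j/b].$$
This is the usual induction for the $n$-pebble game. For finite $m$, its stage $m$ consists of the pairs distinguished by an $n$-variable formula of quantifier rank at most $m$.

Let $\prec$ be the stage comparison relation of $\#$, given by Proposition 1. Let $\lambda$ be the order type of the stages at which new pairs appear. The condition $\lambda<\omega$ is first order in $\#$ and $\prec$. It says that there is no limit stage, and that there is a last stage unless $\#$ is empty. It therefore suffices to give one stratified definition for each of the following cases.

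*Case $\lambda\ge\omega$.* Let $c,d$ range over the pairs in $\#$, and let $p,q$ range over defined atoms. Write $\varphi_p$ for the body of $p$. Consider the following rules, in which $T$ and $Z$ stand for one new predicate each per defined predicate of $D$:
$$Z(c,p)\leftarrow\neg\varphi_p\big[\{q\mid\exists d\prec c\ \neg Z(d,q)\};\ T\big],$$
$$T(p)\leftarrow\varphi_p\big[T;\ \{q\mid\exists d\ \neg Z(d,q)\}\big].$$
Both $T$ and $Z$ occur only positively in the bodies.

For fixed $T$, the first rule has exactly one fixpoint, obtained by recursion on $\prec$. If $c$ has rank $\xi$, the complement of $Z(c,\cdot)$ is stage $\xi$ of the iteration of $\Phi(\cdot,T)$. As $\lambda\ge\omega$, we obtain
$$\{q\mid\exists d\ \neg Z(d,q)\}=St(T).$$
So the $T$-component of the simultaneous least fixpoint is the least fixpoint of $T\mapsto\Phi(T,St(T))$.

The set $L$ is a fixpoint of this operator. Any fixpoint $T$ satisfies $St(St(T))\subseteq T$ and hence contains $L$. Thus $T=L$, and the displayed set is $U$.

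*Case $\lambda<\omega$.* The complement $\sim$ of $\#$ is equivalence in $n$-variable logic. In this case it coincides with equivalence up to a finite quantifier rank, so it has finitely many classes. Form a finite structure $\mathfrak B$ on these classes with the following relations:

- for each unnested atomic formula in the open symbols and equality, the set of classes satisfying it;
- for each $j$, the relation $C_j$ consisting of all pairs $([\bar a],[\bar a[j/a]])$;
- for each map $s:\{1,\dots,n\}\to\{1,\dots,n\}$, the graph of $[\bar a]\mapsto[(a_{s(1)},\dots,a_{s(n)})]$.

The last map is well defined, since rearranging, repeating or dropping pebbled pairs preserves a winning position of the duplicator.

Represent an $r$-ary relation by the $n$-tuples whose first $r$ entries belong to it. If $X$ and $Y$ are represented by unions of classes, then so is $\Phi(X,Y)$. Moreover, $\Phi(X,Y)$ is then computed in $\mathfrak B$ by fixed first order formulas with the same polarities. A quantifier over $x_j$ becomes a quantifier along $C_j$, and a defined atom becomes a test after the appropriate map $s$.

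All iterations leading to $L$ and $U$ thus stay within unions of classes, and $L$ and $U$ are given by fixed formulas of least fixpoint logic in $\mathfrak B$. By Proposition 2, a stratified definition defines them in every such $\mathfrak B$. Finally, $\mathfrak B$ is first order interpretable in the original structure expanded by $\sim$, with $\sim$ as equality. Translating along this interpretation gives the required stratified definition. ∎

**Theorem 2 (Completeness for existential definitions).** *Let $\Gamma\to\Delta$ be valid. Suppose that every non-total definition in it is existential, and occurs only positively in $\Gamma$ and only negatively in $\Delta$. Then $\Gamma\to\Delta$ is provable in* **LN**.

*Proof.* First consider a valid sequent $D_1,\dots,D_m,\Gamma\to\Delta$, where the $D_i$ are existential and $\Gamma,\Delta$ consist of total formulas.

By Lemma 6, there are stratified definitions $E_i$, with disjoint sets of new predicates, that define the sets $V_i=U_{D_i}\setminus L_{D_i}$. Form $D_i^-,D_i^+,\nu_i,\alpha_i,\beta_i$ for these sets. By Lemma 3(b), the sequents
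$$D_i^-,D_i,E_i\to\alpha_i\qquad\text{and}\qquad D_i^+,D_i,E_i\to\beta_i$$
are stable axioms. The non-total definition rule gives $D_i,E_i,\nu_i\to$.

If $V_i$ is empty, a stable model of $D_i$ is a model of $D_i$, by Lemma 1. Therefore
$$D_1,\dots,D_m,E_1,\dots,E_m,\Gamma\to\Delta,\nu_1,\dots,\nu_m$$
is a stable axiom. Cut the formulas $\nu_i$, and remove the definitions $E_i$ by Lemma 5.

Now consider the general case. For each set $J$ of non-total definitions occurring in $\Gamma\to\Delta$, form $\Gamma_J\to\Delta_J$ by replacing the members of $J$ by $\top$ and the other non-total definitions by $\bot$. By the hypothesis on polarities, $J,\Gamma_J\to\Delta_J$ is valid. It is provable by the first part. The sequent $\Gamma\to\Delta$ follows from these sequents in **LK**, by a case distinction on each non-total definition. ∎

### 4.3 Incompleteness

We now drop the restriction to existential definitions. Fix $k\ge1$. We use a binary predicate $R$, unary predicates $Root,M_1,\dots,M_k$, and four unary predicates $Top,And,Or,Not$, called *labels*. Put
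$$g(X,Y)=Top\ \lor\ (And\land\forall R.X)\ \lor\ (Or\land\exists R.X)\ \lor\ (Not\land\exists R.\neg Y).$$
The definition $W=\{T\leftarrow g(T,T)\}$ evaluates a labelled graph as a possibly infinite circuit. Identifying the atom $T(u)$ with the element $u$, we have $\Phi_W=g$. Further, put
$$\gamma_0(X,Y)=\exists R.\big((M_1\lor\dots\lor M_k)\land\neg Y\big),$$
$$\gamma_i(X,Y)=\forall R.(\neg M_i\lor X)\qquad(1\le i\le k).$$
We say that *goal $i$ holds at $r$* if $r$ satisfies $\gamma_i(L_W,U_W)$. Goal $0$ says that $W$ makes some marked successor false. For $i\geq1$, goal $i$ says that $W$ makes every successor marked $M_i$ true.

For $0\le i\le k$, let
$$D_i=\left\{\begin{array}{l}T_i\leftarrow g(T_i,H_i)\lor Q_i\\ H_i\leftarrow g(H_i,T_i)\land\neg Q_i\\ Q_i\leftarrow(\forall R^-.Q_i)\land(\neg Root\lor\gamma_i(T_i,H_i))\end{array}\right\}.$$
The predicates $T_i$ and $H_i$ compute $L_W$ and $U_W$ until goal $i$ is reached at a root. Then $Q_i$ spreads from that root and overwrites the computation.

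Each $D_i$ is non-total. On a single element with an $R$-loop, where $Not$ is the only open unary predicate that holds, $T_i$ and $H_i$ are undefined.

Our sequent is
$$S_k:\qquad D_0,\dots,D_k,\ \eta\ \to\qquad\text{where }\eta=\exists x\,\big(Root(x)\land Q_0(x)\land\dots\land Q_k(x)\big).$$
It states that a concept is unsatisfiable with respect to $k+1$ definitions of ALCI(ID).

**Lemma 7.** *In a model of $D_i$, goal $i$ holds at every element that satisfies $Root\land Q_i$.*

*Proof.* Suppose that goal $i$ fails at $r\in Root$. We show that $Q_i(r)\notin L_{D_i}$. Let $B$ be the set of elements reachable from $r$ along $R$, including $r$. Put
$$X=\{T_i(u)\mid u\in L_W\text{ or }u\notin B\}\ \cup\ \{H_i(u)\mid u\text{ arbitrary}\}\ \cup\ \{Q_i(u)\mid u\notin B\},$$
$$Y=\{H_i(u)\mid u\in U_W\cap B\}.$$

We first check that $\Phi_{D_i}(X,Y)\subseteq X$. Only the atoms $T_i(u)$ and $Q_i(u)$ with $u\in B$ need attention, and all successors of such a $u$ lie in $B$.

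- The body of $T_i(u)$ holds exactly when $u\in g(L_W,U_W)=L_W$.
- If $u\ne r$, the body of $Q_i(u)$ fails because $u$ has a predecessor in $B$.
- The body of $Q_i(r)$ fails because goal $i$ fails at $r$.

Hence $St_{D_i}(Y)\subseteq X$.

Next, let $Z$ consist of the elements outside $B$ and the elements $u$ with $H_i(u)\in St_{D_i}(X)$. For $u\in B$, the body of $H_i(u)$, read in $[St_{D_i}(X);X]$, holds exactly when $u\in g(Z,L_W)$. So $g(Z,L_W)\subseteq Z$, and therefore $U_W\subseteq Z$. This shows that $Y\subseteq St_{D_i}(X)$.

By Lemma 1, $L_{D_i}\subseteq X$. The set $X$ does not contain $Q_i(r)$. ∎

**Proposition 3.** *The sequent $S_k$ is valid.*

*Proof.* In a counter-model, all goals would hold at one element, by Lemma 7. By goal $0$, this element has a successor $u\notin U_W$ that lies in some $M_j$. By goal $j$, $u\in L_W$. This contradicts $L_W\subseteq U_W$. ∎

We next describe the structures on which a proof of $S_k$ will fail.

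**Definition 2.** A *tree* is a structure whose universe is the set of finite sequences of natural numbers, and in which:

- $R$ relates each sequence $u$ to its children $u0,u1,u2,\dots$;
- $Root$ contains only the empty sequence $\varepsilon$, and $M_j$ contains only $\langle j\rangle$;
- every $T_i$ and $Q_i$ is the whole universe, and every $H_i$ is empty.

The labels and all other symbols are unconstrained.

Every tree satisfies $\eta$. The defined predicates of the $D_i$ have the same values in all trees, so they reveal nothing about the labels.

**Lemma 8.** *A tree in which goal $i$ holds at $\varepsilon$ is a model of $D_i$.*

*Proof.* Write $L,U$ for $L_{D_i},U_{D_i}$, and put
$$X=\{u\mid T_i(u)\in L\},\qquad Y=\{u\mid H_i(u)\in U\}.$$
Since $\Phi_{D_i}(L,U)=L$, we have $g(X,Y)\subseteq X$. So $St_W(Y)\subseteq X$.

Consider the set of all $T_i$-atoms, all $Q_i$-atoms, and the atoms $H_i(u)$ with $u\in St_W(X)$. It is closed under $\Phi_{D_i}(\cdot,L)$, so it contains $U$. Thus $Y\subseteq St_W(X)$.

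Lemma 1, applied to $W$, gives $L_W\subseteq X$ and $Y\subseteq U_W$. The concept $\gamma_i$ is monotone in its first argument and antitone in its second, so $\varepsilon$ satisfies $\gamma_i(X,Y)$. As $\varepsilon$ has no predecessor, $Q_i(\varepsilon)\in L$.

By induction on length, $L$ contains every $Q_i(u)$. It then contains every $T_i(u)$, and $U=\Phi_{D_i}(U,L)$ contains no $H_i$-atom. Since $L\subseteq U$, both sets consist of exactly the atoms that are true in the tree. ∎

The following diagonal lemma provides a tree whose circuit evaluates given statements about that same tree.

**Lemma 9.** *Let $E$ be a total definition, and let $\chi_1,\dots,\chi_k$ be first order sentences. Consider a tree that interprets all their symbols except the defined predicates of $E$, which are new. Its labels can be changed so that, in the expansion of the resulting tree to a model of $E$, the following hold for every $j$:*

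- *if $\chi_j$ is true, then $\langle j\rangle\in L_W$;*
- *if $\chi_j$ is false, then $\langle j\rangle\notin U_W$.*

*Proof.* Rewrite the $\chi_j$ and the bodies of $E$ in negation normal form, with predicate symbols applied to variables only. This does not change $\Phi_E$.

Enumerate the universe as $a_0,a_1,\dots$, in non-decreasing order of length plus sum of entries. The node $ui$ comes after the $i+1$ nodes $u,u0,\dots,u(i-1)$, and hence after $a_i$. So every node $u$ comes after $a_i$ for each entry $i$ of $u$.

*The labels.* We assign to each node $u$ a sentence $f(u)$ with elements as parameters. Put $f(\varepsilon)=\bot$, and give $\varepsilon$ no label. Put $f(\langle j\rangle)=\chi_j$ for $1\le j\le k$, and $f(\langle j\rangle)=\bot$ for other $j$. For $u\neq\varepsilon$, continue according to the following table, where $P$ is a defined predicate of $E$.

| $f(u)$ | label of $u$ | $f(ui)$ |
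|---|---|---|
| $\psi_0\land\psi_1$ | $And$ | $\psi_{\min(i,1)}$ |
| $\psi_0\lor\psi_1$ | $Or$ | $\psi_{\min(i,1)}$ |
| $\forall x\,\psi(x)$ | $And$ | $\psi(a_i)$ |
| $\exists x\,\psi(x)$ | $Or$ | $\psi(a_i)$ |
| $P(\bar a)$ | $Or$ | $\varphi_P(\bar a)$ |
| $\neg P(\bar a)$ | $Not$ | $P(\bar a)$ |
| any other literal, $\top$ or $\bot$ | $Top$ if $f(u)$ is true, none otherwise | $\bot$ |

This determines $f$, $And$, $Or$ and $Not$ without reference to truth values. The last line refers to $Top$ itself when $f(u)$ is $Top(v)$ or $\neg Top(v)$. But every parameter of $f(u)$ is some $a_i$ with $i$ an entry of $u$, so $v$ precedes $u$. Hence $Top$ is well defined by recursion along the enumeration.

*Correctness.* For sets $X,Y$ of defined atoms of $E$, let
$$F(X,Y)=\{u\mid f(u)[X;Y]\text{ is true}\}.$$
Say that a set $Z$ of nodes *represents* $Y$ if, whenever $f(u)$ is a defined atom $p$ of $E$, we have $u\in Z$ exactly when $p\in Y$. Note that $F(X,Y)$ represents $X$. We claim:
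$$\text{if }Z\text{ represents }Y,\text{ then }St_W(Z)=F(St_E(Y),Y).\tag{3}$$

Put $X=St_E(Y)$. Inspection of the table shows that $F(X,Y)$ is a fixpoint of $g(\cdot,Z)$. The line for $P(\bar a)$ uses $\Phi_E(X,Y)=X$, and the line for $\neg P(\bar a)$ uses that $Z$ represents $Y$. Hence $St_W(Z)\subseteq F(X,Y)$.

For the converse, let $X'$ be the set of defined atoms $p$ such that every node $u$ with $f(u)=p$ lies in $St_W(Z)$. Induction on the sentence $f(u)$, with literals as base cases, gives
$$F(X',Y)\subseteq St_W(Z).$$
Suppose that $p\in\Phi_E(X',Y)$ and $f(u)=p$. The children of $u$ lie in $F(X',Y)$, so $u\in St_W(Z)$. Thus $\Phi_E(X',Y)\subseteq X'$, and $X\subseteq X'$. It follows that $F(X,Y)\subseteq F(X',Y)\subseteq St_W(Z)$, which proves (3).

By (3), if $Z$ represents $Y$, then $St_W(Z)$ represents $St_E(Y)$. The empty set represents the empty set, and representation is preserved by unions. By transfinite induction, $L_W$ represents $L_E$. Two further applications of (3) give
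$$U_W=F(U_E,L_E),\qquad L_W=F(L_E,U_E).$$
Since $E$ is total, both sets consist of the nodes $u$ for which $f(u)$ is true in the model of $E$. Take $u=\langle j\rangle$. ∎

We can now prove the main theorem. It allows additional assumptions $\Theta$, such as an axiomatization of the natural numbers by inductive definitions.

**Theorem 3 (Incompleteness of $\mathbf{LOC}_k$).** *For every $k\ge1$, the valid ALCI(ID) sequent $S_k$ is not provable in $\mathbf{LOC}_k$. It remains unprovable after adding to its antecedent any finite set $\Theta$ of total sentences that has a countably infinite model and shares no non-logical symbol with $S_k$.*

*Proof.* Suppose that $\pi$ is a proof of $\Theta,D_0,\dots,D_k,\eta\to$.

*Step 1: collecting the total definitions.* Rename predicates in subproofs, starting from the topmost applications of the extension rule. We may then assume that different applications define different predicates, and that these occur only in the subproof of the corresponding premise.

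List the definitions removed by these applications, placing lower applications before those above them. For every total definition $G$ occurring in $\pi$, append to the list a copy of $G$ with new defined predicates $P^G$.

The list satisfies the hypothesis of Lemma 2. Its union $E$ is therefore total, and every model of $E$ satisfies all members of the list. In such a model, each total definition $G$ of $\pi$ is equivalent to the first order sentence $\bigwedge_P\forall\bar x\,(P(\bar x)\equiv P^G(\bar x))$.

Fix a tree that satisfies $\Theta$ and interprets all symbols of $\pi$ not defined by $E$. Call a structure *admissible* if it arises from this tree by changing the labels and then expanding to a model of $E$. Every admissible structure satisfies $\Theta$ and $\eta$.

*Step 2: replacing the non-total definitions.* For each non-total definition $D$ in $\pi$, we define a total sentence $D^*$.

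- If $D$ is one of $D_0,\dots,D_k$, put $D^*=\top$.
- Otherwise, $D^*$ is the disjunction, over all right axioms $\Gamma\to\Delta,D$ in $\pi$, of the existential closures of $\bigwedge\Gamma\land\neg\bigvee\Delta$.

In the second case $D^*$ entails $D$, because right axioms are valid.

Let $\pi^*$ result from replacing each such $D$ by $D^*$ throughout $\pi$. Axioms and inferences of **LK** remain axioms and inferences of **LK**. Every right axiom becomes a valid sequent, by construction.

A left axiom contains at most $k$ non-total definitions, so it omits at least one of $D_0,\dots,D_k$. For $0\le j\le k$, take the left axioms of $\pi$ that omit $D_j$, and form the conjunction of the universal closures of their images in $\pi^*$. By Step 1, this conjunction is equivalent, in all admissible structures, to a first order sentence $\theta_j$. These sentences have two properties.

(a) *In every admissible structure, some $\theta_j$ is false.*

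Otherwise all leaves of $\pi^*$ hold in that structure under all assignments. The rules of **LK** preserve this property. So do the extension steps, because the structure satisfies the definitions that they remove. Hence the root of $\pi^*$ holds. But its succedent is empty, and its antecedent consists of $\Theta$, $\top$ and $\eta$, which are true.

(b) *If an admissible structure satisfies $D_i$ for all $i\ne j$, then it satisfies $\theta_j$.*

Consider a left axiom that omits $D_j$. For each non-total definition $D$ in its antecedent, $D^*\supset D$ holds in the structure. The axiom is valid, so its image in $\pi^*$ holds there under all assignments.

*Step 3: diagonalization.* For $1\le j\le k$, put
$$\chi_j=\neg(\theta_0\land\dots\land\theta_{j-1}\land\neg\theta_j).$$
Apply Lemma 9 to $E$ and these sentences, and consider the resulting admissible structure. By (a), there is a least $j\in\{0,\dots,k\}$ such that $\theta_j$ is false in it.

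For every $i\ge1$ with $i\ne j$, the sentence $\chi_i$ is true. So $\langle i\rangle\in L_W$, and goal $i$ holds at $\varepsilon$. If $j\ne0$, then $\chi_j$ is false. So $\langle j\rangle\notin U_W$, and goal $0$ holds at $\varepsilon$.

Thus every goal other than goal $j$ holds at $\varepsilon$. By Lemma 8, the structure satisfies $D_i$ for all $i\ne j$. By (b), it satisfies $\theta_j$, contrary to the choice of $j$. ∎

The sequent $S_k$ is a left axiom of $\mathbf{LOC}_{k+1}$, so the calculi $\mathbf{LOC}_k$ form a strict hierarchy on ALCI(ID). By Lemma 4, no $S_k$ is provable in **LN**. For **LN**, a single definition suffices.

**Theorem 4 (Incompleteness of LN for one definition).** *Let $k=1$ and $D=D_0\cup D_1$. The ALCI(ID) sequent $D,\eta\to$ is valid but not provable in* **LN**.

*Proof.* Neither $D_0$ nor $D_1$ mentions a defined predicate of the other. So $St_D$ acts separately on the two components, and $D$ is equivalent to $D_0\land D_1$. Validity follows from Proposition 3.

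Suppose that the sequent has an **LN**-proof. Apply the translation in Lemma 4, and then replace $D$ by $D_0\land D_1$ throughout. Apart from axioms of **LK**, the only leaves that contained $D$ are the sequents (1) and (2) for $D$. We show that their images are provable in $\mathbf{LOC}_1$.

Each of $D^{\triangleright}$, $D^-$ and $D^+$ is the union of the corresponding positive definitions for $D_0$ and $D_1$. By Lemma 2 it implies both of them, and these implications are axioms. Up to reordering, the formulas $\sigma$, $\alpha$ and $\beta$ for $D$ are the conjunctions of those for $D_0$ and $D_1$, while $\nu$ is their disjunction. The images of (1) and (2) therefore follow in **LK** from these axioms and the sequents (1) and (2) for $D_0$ and $D_1$ separately.

We obtain a $\mathbf{LOC}_1$-proof of $D_0\land D_1,\eta\to$, and hence of $S_1$. This contradicts Theorem 3. ∎

## 5 Conclusions, related and further work

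Relative to stable reasoning, the completeness theorem for LPC(ID) extends to existential definitions over arbitrary structures. Once defined predicates may occur positively under universal quantifiers, it fails inside a decidable description logic. Theorem 3 shows that the failure persists for every calculus whose rules are derivable in some $\mathbf{LOC}_k$.

The theorem does not cover infinite or cyclic proofs [15], or infinitary rules such as the one in the calculus of Hou and Denecker [8]. Nor does it cover rules that introduce predicates without a total definition, or rules that derive one non-total definition from others. Within the setting of Section 3, a complete calculus for ALCI(ID) needs some device that goes beyond every $\mathbf{LOC}_k$.

The closest precursor of the negative result is the theorem of Hummel, Michalewski and Niwiński [10] that two disjoint co-Büchi game languages cannot be separated by a Borel set. That theorem continues work of Santocanale and Arnold [13]. Through the game semantics of well-founded negation [7], truth and falsity under $W$ are infinitely branching analogues of those two languages. The use of a tree that encodes its own evaluation goes back to Arnold [2]. Lemma 9 adapts these ideas to all total first order definitions. Overwriting a computation once it succeeds is a form of the saturation technique of Eiter and Gottlob [5]. Our contribution is to turn this kind of inseparability into explicit unprovable sequents, for any bound $k$ on the number of definitions used together.

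Lemma 6 also has precursors for special classes of structures. Van Gelder [17] related the well-founded semantics to fixpoint logic. Flum, Kubierschky and Ludäscher [6] showed that total and partial well-founded Datalog agree on finite structures. Schlipf [14] characterized the well-founded semantics of logic programs over infinite Herbrand universes by inductive definability. The reduction to a finite structure of $n$-variable types is due to Abiteboul and Vianu [1] and to Dawar, Lindell and Weinstein [3]. Lemma 6 combines the finite and infinite situations in one definition that works in every structure, as a calculus requires.

Two questions remain. Our sequents use an inverse role to spread $Q_i$, and we do not know whether **LN** is complete for concept unsatisfiability in ALC(ID), without inverse roles. It would also be useful to identify classes of existential definitions for which the stable axioms in Theorem 2 can be replaced by the finitary induction rule of [16].
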